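# Correlation Mixtures of Multivariate Normal Distributions and the Priors That Give Hypercubic Contours

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Brown, George and Zhao showed that a uniform prior on the correlation turns the bivariate normal density into a function of the maximum norm, and asked whether this persists in higher dimensions. We evaluate the mixture in every dimension $p$ for a family of priors that includes the uniform one. The answer is negative for every $p\ge3$. Hypercubic contours arise instead from the Gram matrix of $p$ independent uniform directions in three-dimensional space. Our main theorem is a converse. This Gram prior is the only prior with hypercubic contours if and only if $p\le3$. For $p\ge4$, the largest probability that a prior with hypercubic contours can give to matrices of rank other than three is $e^{-\Theta(p)}$. Hence in high dimensions no prior on positive definite correlation matrices gives such contours. We also show that the Gram priors form the only consistent exchangeable family with hypercubic contours.

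## 1. Introduction

A mixture of centered normal distributions with unit variances has standard normal marginals, although it is usually not jointly normal. Let $\mathcal C_p$, $p\ge2$, be the set of $p\times p$ positive semidefinite matrices with unit diagonal. Given a prior $\mu$ on $\mathcal C_p$, draw $R\sim\mu$ and then $X\mid R\sim N(0,R)$. We call the law of $X$ the *correlation mixture* under $\mu$. If $R$ is almost surely positive definite, its density is
$$f_\mu(x)=\int f(x\mid R)\,\mu(dR),\qquad f(x\mid R)=(2\pi)^{-p/2}|R|^{-1/2}e^{-x^TR^{-1}x/2}.\tag{1.1}$$

For $p=2$, Zhang et al. (2014) proved that
$$\int_{-1}^1\tfrac12 f(x_1,x_2\mid\rho)\,d\rho=\tfrac12\bigl(1-\Phi(\|x\|_\infty)\bigr).\tag{1.2}$$
The right side had been obtained as a Khintchine mixture by Bryson and Johnson (1982). Throughout, let $Y\sim\chi_3$, and let $U$ be uniform on $[-1,1]^p$ and independent of $Y$. The Khintchine mixture $YU$ has density
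$$f_p(x)=\frac1{2^{p-1}\sqrt{2\pi}}\int_{\|x\|_\infty}^\infty y^{2-p}e^{-y^2/2}\,dy.\tag{1.3}$$
Zhang et al. showed that no other differentiable function of $\|x\|_\infty$ is a density with standard normal marginals. They expected $f_p$ to be the uniform correlation mixture for every $p$, and left this open.

Call a prior *cubical* if its mixture has a density that is a function of $\|x\|_\infty$. No smoothness is assumed. In Section 2 we extend (1.2) to all dimensions and find a cubical prior in each. For $p\geq 3$ it is not the uniform prior, and for $p\ge4$ it lives on singular matrices. In Section 3 we study all cubical priors and prove that singular matrices cannot be avoided when $p$ is large.

The ingredients of Section 2 are known. The priors are those of Lewandowski, Kurowicka and Joe (2009), together with their singular versions. Their Wishart description is in Wang, Wu and Chu (2018), and Hansen (2026) uses the Gram description of the uniform prior. König and Kwapień (2001) used Archimedes' theorem to pass between uniform variables and uniform points on the sphere. The integer case of Theorem 2.1 is this projection device, read as a statement about mixtures.

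The converse is harder, because a normal mixture does not in general determine the law of its covariance matrix (Letac and Massam 2018). One step of our proof compares fourth moments with the kurtosis $9/5$ of the uniform distribution. Wang, Wang and Wang (2019) used such a comparison for a different problem, the compatibility of Spearman correlation matrices. We know of no earlier result on the class of all cubical priors.

## 2. The Correlation Mixture Integral in Any Dimension

Let $n>1$ be either an integer or a real number greater than $p-1$. Write $\mu_{p,n}$ for the law of the correlation matrix of a Wishart $W_p(n,I)$ matrix. It has two familiar descriptions.

- For $n>p-1$ it is the LKJ prior, with density proportional to $|R|^{(n-p-1)/2}$. In particular, $\mu_{p,p+1}$ is uniform on $\mathcal C_p$.
- For integer $n$ it is the law of the Gram matrix $(\xi_i\cdot\xi_j)$ of independent uniform unit vectors $\xi_1,\dots,\xi_p$ in $\mathbb R^n$. This matrix has rank $\min(p,n)$ almost surely.

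**Theorem 2.1.** *Let $c_n=\Gamma(n/2)/\{\sqrt\pi\,\Gamma((n-1)/2)\}$. The correlation mixture under $\mu_{p,n}$ has density*
$$f_{p,n}(x)=\frac{c_n^{\,p}}{2^{n/2-1}\Gamma(n/2)}\int_{\|x\|_\infty}^\infty y^{n-p-1}e^{-y^2/2}\prod_{i=1}^p\Bigl(1-\frac{x_i^2}{y^2}\Bigr)^{(n-3)/2}dy.\tag{2.1}$$
*An arbitrary prior is cubical if and only if its mixture has density $f_p$. The prior $\mu_{p,n}$ is cubical if and only if $n=3$.*

Appendix A contains the proof. It also shows that, for $n\ge p+1$, the integrals (1.1) and (2.1) agree at every point. The case $p=2$, $n=3$ is therefore exactly (1.2).

Uniformity requires $n=p+1$, while hypercubic contours require $n=3$. The two conditions coincide only for $p=2$, which settles the question of Zhang et al. The trivariate counterpart of (1.2) is
$$\int_{\mathcal C_3}f(x\mid R)\,\frac{dr_{12}\,dr_{13}\,dr_{23}}{4\pi\sqrt{|R|}}=\frac1{4\sqrt{2\pi}}\int_{\|x\|_\infty}^\infty\frac{e^{-y^2/2}}y\,dy\qquad\text{for almost every }x.\tag{2.2}$$

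## 3. Priors That Give Hypercubically Contoured Mixtures

For $p\ge4$, the prior $\mu_{p,3}$ represents $f_p$ as a mixture of degenerate normal distributions. It is natural to look for another prior under which $f_p$ is an average of normal densities, as in (1.2) and (2.2). Our main result rules this out in high dimensions. Define
$$M_p=\sup\{\mu(\operatorname{rank}R\ne3):\ \mu\text{ is a cubical prior on }\mathcal C_p\}.$$

**Theorem 3.1.** *(a) The prior $\mu_{p,3}$ is the only cubical prior if and only if $p\le3$.*

*(b) There are absolute constants $C,c>0$ such that, for all $p\ge4$,*
$$\frac{2^{-p}}{6p^2}\le M_p\le Ce^{-cp}.\tag{3.1}$$
*In particular, for all sufficiently large $p$, no prior on positive definite correlation matrices makes (1.1) a function of $\|x\|_\infty$.*

The proof is in Appendix B. The idea behind the upper bound is that $YU$ falls in a ball of small radius $\varepsilon$ about the origin with probability of order $\varepsilon^3$, as a normal vector of rank three does. Matrices of higher rank could imitate this by accumulating near rank two. We exclude that possibility using the sample kurtosis of the coordinates of $X$.

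Although uniqueness fails for each $p\ge4$, it returns in the limit.

**Proposition 3.1.** *For each $p$, let $\mu_p$ be a cubical prior on $\mathcal C_p$. Fix $k\geq 2$, draw $R\sim\mu_p$, and sample $k$ indices uniformly without replacement. As $p\to\infty$, the corresponding principal submatrix converges in law to $\mu_{k,3}$.*

*Consequently, if each $\mu_p$ is invariant under permutations of the variables and is the marginal of $\mu_{p+1}$, then $\mu_p=\mu_{p,3}$ for every $p$.*

See Appendix C for the proof.

One may also ask about shapes other than the cube. Say that $f_\mu$ has *similar contours* if $f_\mu(x)=h(N(x))$ for all $x\ne0$, where $h$ is arbitrary, $N>0$, and $N(tx)=tN(x)$ for $t>0$.

**Proposition 3.2.** *Let $\mu$ be a prior on the positive definite correlation matrices, and suppose that $f_\mu$ has similar contours.*

*(a) If $\mu$ has full support, then $\mu$ is cubical.*

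*(b) If $p=2$, then $\mu$ is a point mass or the uniform prior.*

This is proved in Appendix D. By (b), the density (1.2) is the only nonnormal bivariate density of the form (1.1) with similar contours. By (a) and Theorem 3.1, in high dimensions no fully supported prior on positive definite matrices gives similar contours of any shape.

## 4. Discussion: In Which Dimension Do Positive Definite Priors Run Out?

A principal submatrix drawn from a cubical prior again has a cubical law. So there is a finite $p^*\ge3$ such that a cubical prior on positive definite matrices exists exactly when $p\le p^*$. We have not determined $p^*$, and in particular we do not know whether $p^*\ge4$. The exact exponential rate in (3.1) is also open.

Zhang et al. further asked about nonnormal distributions. The direct half of our results carries over. If $G$ is any spherically symmetric vector in $\mathbb R^3$ with no atom at zero, independent of the $\xi_i$, then $(\xi_i\cdot G)_{i\le p}$ is elliptical given the $\xi_i$. By Step 1 of Appendix A, it is unconditionally distributed as $|G|U$. Thus $\mu_{p,3}$ also gives hypercubic contours when it mixes, for example, multivariate $t$ distributions.

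## Appendix A. Proof of Theorem 2.1

We obtain (2.1) first for integer $n$, then for real $n$, and finally identify the cubical case. A vector with normal marginals has a finite moment generating function, so its law is determined by its mixed moments.

Let $Y_n\sim\chi_n$, and let $V_1,\dots,V_p$ have density $c_n(1-v^2)^{(n-3)/2}$ on $(-1,1)$, all independent. Conditioning on $Y_n$ shows that $Y_nV$ has density (2.1). We must prove that $X\overset d=Y_nV$.

**Step 1.** Let $n$ be an integer. Take $G\sim N(0,I_n)$ independent of the $\xi_i$, and put $X_i=\xi_i\cdot G$. Given the $\xi_i$, the vector $X$ is normal with covariance $(\xi_i\cdot\xi_j)$. Given $G$, the variables $X_i/|G|$ are independent, and each is distributed as one coordinate of a uniform unit vector. That is the law of $V_i$, so $X\overset d=Y_nV$. For $n=3$ the $V_i$ are uniform, which is Archimedes' theorem, and $f_{p,3}=f_p$.

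**Step 2.** Let $n>p-1$. A $W_p(n,I)$ matrix can be written $S=DRD$, where $R\sim\mu_{p,n}$, and $D$ is diagonal with independent $\chi_n$ entries and is independent of $R$ (Wang, Wu and Chu 2018, Section 3). Take $D$ independent of $(R,X)$ and of $(Y_n,V)$.

Since $t^TSt\sim|t|^2\chi_n^2$,
$$Ee^{it\cdot DX}=Ee^{-t^TSt/2}=Ee^{-|t|^2Y_n^2/2}.$$
Thus $DX\overset d=Y_nZ$, with $Z\sim N(0,I_p)$ independent of $Y_n$. Also $V_i^2\sim\mathrm{Beta}(\frac12,\frac{n-1}2)$ and $V_i$ is symmetric, so $DV\overset d=Z$. Hence $DX\overset d=D(Y_nV)$. Dividing each mixed moment by the corresponding positive moment of $D$ gives $X\overset d=Y_nV$.

If $n\ge p+1$, then $|R|^{-1/2}$ is $\mu_{p,n}$-integrable, because $n-1>p-1$. Both (1.1) and (2.1) are then continuous by dominated convergence, so they agree everywhere.

**Step 3.** Suppose that $X$ has standard normal marginals and a density depending only on $\|x\|_\infty$. Then $X=T\Theta$, where $T=\|X\|_\infty$, and $\Theta$ is uniform on the surface of $[-1,1]^p$ and independent of $T$. The identities $ET^k=E|X_1|^k/E|\Theta_1|^k$ determine all moments of $T$, and hence of $X$. So only one such law exists, and by Step 1 it has density $f_p$.

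Finally, under $\mu_{p,n}$ we have $EX_1^2X_2^2=EY_n^4/n^2=1+2/n$. Therefore $f_{p,n}$ and $f_{p,3}$ give the same law only if $n=3$. ∎

## Appendix B. Proof of Theorem 3.1

The proof has five steps.

1. Prove uniqueness for $p\le3$.
2. Construct a cubical prior that gives the lower bound in (3.1). This also completes (a).
3. Show that under any cubical prior, $R/p$ very probably has three eigenvalues near $1/3$.
4. Bound from below a weighted probability that $R$ has rank exactly three.
5. Compute the total weight, and conclude that almost none remains for other ranks.

**Step 1.** For every prior,
$$Ee^{t\cdot X}=e^{|t|^2/2}\,E\exp\Bigl(\sum_{i<j}t_it_jr_{ij}\Bigr).$$
If $p\le3$, the vector $(t_it_j)_{i<j}$ takes every value in the open positive orthant. The moment generating function of the bounded vector $(r_{ij})_{i<j}$ is analytic, so it is determined by the law of $X$. Uniqueness follows from Theorem 2.1.

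**Step 2.** Let $p\ge4$. We write $f_{p,5}$ as a signed mixture of normal laws of rank three.

Put $P_2(u)=(3u^2-1)/2$ and $q(u)=\prod_i(1-P_2(u_i))$. For $n=5$, the density of $(Y_5,V)$ relative to $(Y,U)$ is $y^2q(u)/3$. For smooth compactly supported $g$, integration by parts in $y$ gives
$$Eg(Y_5V)=E\bigl[\{g(YU)+\tfrac13YU\cdot\nabla g(YU)\}\,q(U)\bigr].$$
Now integrate by parts in each $u_i$. The function $q$ vanishes on the boundary of the cube, and $\{u(1-P_2(u))\}'=-3P_2(u)$. We obtain $Eg(Y_5V)=E[g(YU)\tau(U)]$, where
$$\tau(u)=q(u)+\sum_iP_2(u_i)\prod_{j\ne i}(1-P_2(u_j))=1-\sum_{|I|\ge2}(-1)^{|I|}(|I|-1)\prod_{i\in I}P_2(u_i).\tag{B.1}$$
The last sum runs over subsets $I$ of $\{1,\dots,p\}$.

Let $k_j=\int_0^1P_2(u)^j\,du$. We claim that
$$k_j\ge\frac1{6(j+1)},\qquad j\ge2.\tag{B.2}$$
Since $P_2(u)\ge3u-2$, the interval $[2/3,1]$ contributes at least $1/\{3(j+1)\}$. A negative contribution occurs only for odd $j$, and its size is at most $2^{-j}/\sqrt3$. This proves (B.2) for even $j$ and for $j\ge5$. The remaining case is $k_3=2/35$.

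Use the construction of Appendix A, Step 1, with $n=3$, $Y=|G|$, $\theta=G/|G|$ and $U_i=\xi_i\cdot\theta$. For a unit vector $e$,
$$E[(\xi_i\cdot e)^2\mid G,U]=U_i^2(e\cdot\theta)^2+\tfrac12(1-U_i^2)\{1-(e\cdot\theta)^2\}.$$
Equivalently, $E[P_2(\xi_i\cdot e)\mid G,U]=P_2(U_i)P_2(e\cdot\theta)$.

Let $h_I(\xi)$ be the average of $\prod_{i\in I}P_2(\xi_i\cdot e)$ over uniform $e$. The $\xi_i$ are independent given $(G,U)$, so
$$E[h_I\mid G,U]=k_{|I|}\prod_{i\in I}P_2(U_i).$$
Define
$$h=1-\sum_{|I|\ge2}(-1)^{|I|}\frac{|I|-1}{k_{|I|}}\,h_I.$$
Then $Eh=1$, and (B.1) gives $E[h\,g(X)]=Eg(Y_5V)$. Since $|h_I|\le1$, (B.2) gives $|h|\le6p^22^p$.

Set $\epsilon=2^{-p}/(6p^2)$. Weight the law of $(\xi_1,\dots,\xi_p)$ by the nonnegative function $1-\epsilon h$, and let $\nu$ be the image of this measure under the Gram map. Then $\nu+\epsilon\mu_{p,5}$ is a probability measure, and its mixture has density
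$$(f_p-\epsilon f_{p,5})+\epsilon f_{p,5}=f_p.$$
It gives probability $\epsilon$ to rank $\min(p,5)>3$. This proves the lower bound.

**Notation for Steps 3–5.** Fix a cubical prior $\mu$, so that $X\overset d=YU$. We may assume $p\ge7$. The letters $C,c$ denote positive absolute constants that may change from line to line. We write $E_R$ for expectation given $R$, and $E[\,\cdot\,;A]$ for expectation restricted to an event $A$.

Give $\mathbb R^p$ the inner product $p^{-1}\sum x_iy_i$, with norm $\|\cdot\|$. Put
$$m_j(x)=\frac1p\sum_ix_i^j,\qquad\psi(x)=\Bigl|\frac{m_4(x)}{m_2(x)^2}-\frac95\Bigr|,\qquad W=m_2(U).$$
The function $\psi$ is even, invariant under scaling, continuous away from zero, and at most $p$. Since $EU_1^2=1/3$ and $EU_1^4=1/5$, Hoeffding's inequality gives, for each fixed $\delta>0$,
$$\Pr(\psi(U)>\delta)\le C_\delta e^{-c_\delta p},\qquad\Pr(W<1/4)\le Ce^{-cp}.\tag{B.3}$$
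Also $EW^{-3}\le C$. Indeed, this moment is finite for $p=7$. For larger $p$, write $W$ as the mean of the averages over seven-element subsets and apply Jensen's inequality.

Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $R/p$, which sum to one. Let $e_1,\dots,e_p$ be corresponding eigenvectors, orthonormal in the new inner product. Given $R$, we may write
$$X=\sum_i\sqrt{\lambda_i}\,Z_ie_i,\qquad\|X\|^2=m_2(X)=\sum_i\lambda_iZ_i^2,\tag{B.4}$$
with independent standard normal $Z_i$. By Step 1, the leading $3\times3$ submatrix of $R$ has law $\mu_{3,3}$. Hence $\lambda_3>0$ almost surely, and $r_{12},r_{13}$ are independent and uniform on $[-1,1]$. Put
$$w(R)=(\lambda_1\lambda_2\lambda_3)^{-1/2}.$$

**Step 3.** Define
$$\Delta(R)=\sum_i\lambda_i(\lambda_i-\tfrac13)^2,\qquad\mathcal G=\{\Delta\le10^{-6}\},\qquad\mathcal G_3=\mathcal G\cap\{\operatorname{rank}R=3\}.$$
On $\mathcal G$, the eigenvalues outside $[0.3,0.36]$ sum to at most $1600\cdot10^{-6}<0.01$. Exactly three must then lie inside this interval. Thus
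$$\lambda_3\ge0.3\quad\text{and}\quad\sum_{i>3}\lambda_i\le0.01\qquad\text{on }\mathcal G.\tag{B.5}$$

Write $s_k=\sum\lambda_i^k$ and $m_j=m_j(X)$. The normal moment formulas give
$$E_Rm_4=3,\quad E_Rm_2^2=1+2s_2,\quad E_Rm_2m_4=3+12s_2,\quad E_Rm_2^3=1+6s_2+8s_3.$$
It follows that
$$E_R\bigl[(7-3m_2)(m_4-\tfrac95m_2^2)\bigr]=\tfrac{216}5\bigl(s_3-\tfrac23s_2+\tfrac19\bigr)=\tfrac{216}5\Delta(R).$$
By convexity, $E_Rm_2^k\le EZ_1^{2k}$ for $k\geq 1$. The Cauchy–Schwarz inequality therefore yields
$$\Delta(R)^2\le C\,E_R\psi(X)^2.\tag{B.6}$$

So there is an absolute $\delta>0$ with $E_R\psi(X)^2\ge2\delta^2$ for every $R\notin\mathcal G$. For such $R$ we have $\Pr(\psi(X)>\delta\mid R)\ge\delta^2/p^2$. Since $\psi(X)\overset d=\psi(U)$, (B.3) gives
$$\mu(\mathcal G^c)\le Ce^{-cp}.\tag{B.7}$$

We need a second consequence of (B.6). For a three-dimensional subspace $L$, let $\operatorname{av}_L$ denote the uniform average over its unit sphere. If $L$ contains the range of some $R\notin\mathcal G$, then $\sup_{L\setminus\{0\}}\psi\ge\delta$.

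On the unit sphere of $L$, the function $\psi$ is the absolute value of a quartic form in three orthonormal coordinates. All norms on the space of ternary quartic forms are equivalent. Hence $\operatorname{av}_L\psi\ge3\beta$ for an absolute $\beta>0$. Set
$$F=(\psi/\beta-1)_+-1.$$
Then $F\ge-1$, and
$$\operatorname{av}_LF\ge1\quad\text{whenever $L$ contains the range of a matrix in }\mathcal C_p\setminus\mathcal G.\tag{B.8}$$

**Step 4.** We prove that
$$E[w;\mathcal G_3]\ge EW^{-3/2}-Ce^{-cp}.\tag{B.9}$$
For $2<s<3$, define
$$K_s(R)=\frac{E_R[\|X\|^{-s}F(X)]}{EY^{-s}}.$$
The denominator is finite, is at least $(EY^{-2})^{s/2}=1$, and tends to infinity as $s\uparrow3$. From $X\overset d=YU$ we get
$$EK_s(R)=E[W^{-s/2}F(U)]\longrightarrow E[W^{-3/2}F(U)]\qquad(s\uparrow3).\tag{B.10}$$

*The pointwise limit.* If $R$ has rank at least four, the numerator of $K_s$ stays bounded, so $K_s(R)\to0$.

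Suppose that $R$ has rank three and range $L$. Then (B.4) gives $X=Y'T\theta$, where $Y'\sim\chi_3$, the vector $\theta$ is independent of $Y'$ and uniform on the unit sphere of $L$, and $Te_i=\sqrt{\lambda_i}\,e_i$. The map $\theta\mapsto T\theta/\|T\theta\|$ has Jacobian $\det T/\|T\theta\|^3$. Hence
$$K_s(R)\longrightarrow E_R[\|T\theta\|^{-3}F(T\theta)]=w(R)\operatorname{av}_LF.$$

*An integrable lower bound.* To apply Fatou's lemma, we bound $K_s$ from below uniformly for $s$ near $3$. The numbers $a,b,s_0$ chosen here may depend on $p$. They do not enter the final estimate.

There is $b\in(0,1)$ such that, whenever $\lambda_3\le b$ and $e$ is a unit vector orthogonal to $e_1$ and $e_2$,
$$\operatorname{av}_{\operatorname{span}(e_1,e_2,e)}F\ge\tfrac12.\tag{B.11}$$
Otherwise, take a sequence of counterexamples with $\lambda_3\to0$ along which the matrices and the frames $(e_1,e_2,e)$ converge. The limiting matrix has its range in the span of the first two limiting vectors. It lies outside $\mathcal G$ by (B.5). This contradicts (B.8) and the continuity of $F$.

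If $\lambda_3>b$, then $\|X\|^2\ge b(Z_1^2+Z_2^2+Z_3^2)$, and so $K_s\ge-b^{-3/2}$.

If $0<\lambda_3\le b$, write $\sum_{i\ge3}\sqrt{\lambda_i}Z_ie_i=te$ with $t>0$ and $\|e\|=1$. Substituting $\sqrt{\lambda_i}Z_i=ty_i$ for $i=1,2$ gives
$$E_R[\|X\|^{-s}F(X)\mid t,e]=\frac{t^{2-s}}{2\pi\sqrt{\lambda_1\lambda_2}}\int_{\mathbb R^2}g(y)F(y_1e_1+y_2e_2+e)\,dy,\tag{B.12}$$
where
$$g(y)=(1+|y|^2)^{-s/2}\exp\Bigl(-\frac{t^2y_1^2}{2\lambda_1}-\frac{t^2y_2^2}{2\lambda_2}\Bigr).$$

Let $g_0(y)=(1+|y|^2)^{-3/2}$. Central projection carries $g_0(y)\,dy$ to area measure on a hemisphere. Since $F$ is even, (B.11) shows that the integral in (B.12) is at least $\pi$ when $g$ is replaced by $g_0$. If $t^2\le a\lambda_2$, then
$$|g-g_0|\le\{(1+|y|^2)^{-s/2}-g_0\}+g_0\,(1-e^{-a|y|^2/2}).$$
The integral of the right side tends to zero as $s\uparrow3$ and $a\downarrow0$. Choose $a\in(0,1)$ and $s_0\in(2,3)$ so that it is at most $\pi/\sup|F|$ for $s_0<s<3$.

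For these $s$, (B.12) is nonnegative when $t^2\le a\lambda_2$. When $t^2>a\lambda_2$, it is at least $-(a\lambda_2)^{-3/2}$, because $\|X\|\ge t$ and $F\ge-1$. In all cases,
$$K_s(R)\ge-b^{-3/2}-(a\lambda_2)^{-3/2},\qquad s_0<s<3.$$

This lower bound is integrable. Eigenvalue interlacing gives $1-r_{1j}^2\le p^2\lambda_1\lambda_2\le p^2\lambda_2$ for $j=2,3$. Since $r_{12}$ and $r_{13}$ are independent and uniform, $\Pr(\lambda_2\le v)\le p^4v^2$. Thus $E\lambda_2^{-3/2}<\infty$.

*Passing to the limit.* Fatou's lemma and (B.10) give
$$E\bigl[w\operatorname{av}_{\operatorname{range}R}F;\ \operatorname{rank}R=3\bigr]\le E[W^{-3/2}F(U)].$$
The left side is at least $-E[w;\mathcal G_3]$, by (B.8) and $F\ge-1$. The right side is at most
$$-EW^{-3/2}+(p/\beta)(EW^{-3})^{1/2}\Pr(\psi(U)>\beta)^{1/2}.$$
Together with (B.3), this proves (B.9).

**Step 5.** For $z\in\mathbb C\setminus(-\infty,0]$ define, with principal branches,
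$$H_R(z)=z^{-3/2}\prod_i(1+\lambda_i/z)^{-1/2}.$$
For $z>0$, compute $E\exp\{-\|X\|^2/(2z)\}$ first from (B.4) and then from $X\overset d=YU$. The result is
$$EH_R(z)=E(z+W)^{-3/2}.\tag{B.13}$$
Both sides are analytic on the slit plane, since $R$ and $W$ range over compact sets. So (B.13) holds there. We average it over the circle $z=e^{i\alpha}/8$, $|\alpha|<\pi$, using three estimates.

*Arbitrary $R$.* If $\lambda_i\le1/16$, then $|1+\lambda_i/z|\ge1-8\lambda_i\ge e^{-16\lambda_i}$. There are at most 16 other eigenvalues. For these we use
$$|1+ve^{-i\alpha}|\ge\cos(\alpha/2)\ge(\pi-|\alpha|)/\pi,\qquad v\ge0.\tag{B.14}$$
Hence $|H_R(z)|\le C(\pi-|\alpha|)^{-8}$.

*$R$ in $\mathcal G$.* Factor $H_R=A_RB_R$, where
$$A_R(z)=\prod_{i\le3}(z+\lambda_i)^{-1/2},\qquad B_R(z)=\prod_{i>3}(1+\lambda_i/z)^{-1/2}.$$
By (B.5), $A_R$ is analytic in $|z|<0.3$, so its mean over the circle is $A_R(0)=w$. On the circle,
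$$|A_R|\le(12/7)^{3/2}w\le3w,\qquad|B_R-1|\le e^{0.04/0.92}-1\le\tfrac1{20}.$$
Also $3^{3/2}\le w\le0.3^{-3/2}$, so $|H_R|\le C$. Let $J(R)$ be the mean of $\operatorname{Re}H_R$ over the circle. Then $J\ge\frac{17}{20}w\ge1$ on $\mathcal G$, and $J=w$ on $\mathcal G_3$.

*The right side of (B.13).* By (B.14), $|z+W|^{-3/2}\le C(\pi-|\alpha|)^{-3/2}$. If $W\ge1/4$, then $(z+W)^{-3/2}$ is bounded by $C$ on the circle and has mean $W^{-3/2}$.

Now integrate the real part of (B.13) against $d\alpha/(2\pi)$ over $|\alpha|\le\pi-\gamma$, where $0<\gamma<1$. On the events $\mathcal G$ and $\{W\ge1/4\}$, restoring the omitted arc costs at most $C\gamma$. Their complements contribute at most $C\gamma^{-8}e^{-cp}$, by (B.7) and (B.3). Therefore
$$E[w;\mathcal G_3]+\mu(\mathcal G\setminus\mathcal G_3)\le E[J;\mathcal G]\le EW^{-3/2}+C\gamma+C\gamma^{-8}e^{-cp}.$$
Take $\gamma=e^{-cp/9}$ and subtract (B.9). With new constants, this gives $\mu(\mathcal G\setminus\mathcal G_3)\le Ce^{-cp}$. Adding (B.7), we obtain
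$$\mu(\operatorname{rank}R\ne3)\le\mu(\mathcal G_3^c)\le Ce^{-cp}.\tag{B.15}$$
This is the upper bound in (3.1). ∎

## Appendix C. Proof of Proposition 3.1

We keep the notation of Appendix B. By (B.15) we may work on $\mathcal G_3$, whose probability tends to one. There (B.4) reads $X_i=\xi_i\cdot G$, where $G=(Z_1,Z_2,Z_3)$ and the $\xi_i$ are unit vectors in $\mathbb R^3$ with Gram matrix $R$. The direction $\theta=G/|G|$ is uniform and independent of the $\xi_i$.

By (B.3) and (B.6), $\Delta(R)\to0$ in probability. Hence $\lambda_1,\lambda_2,\lambda_3\to1/3$ and $m_2(X)/|G|^2\to1/3$ in probability.

For each $j$, the ratio $m_j(X)/m_2(X)^{j/2}$ has the same law as the corresponding ratio for $U$. By the law of large numbers it tends in probability to $3^{j/2}EU_1^j$. It follows that
$$\frac1p\sum_i(\xi_i\cdot\theta)^j-EU_1^j\longrightarrow0\quad\text{in probability}.$$
The left side is bounded. So, as a function of $\theta$, its $L^1$ norm on the sphere tends to zero in probability. The same holds for its supremum norm, because it belongs to a fixed finite-dimensional space of polynomials.

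The functions $\xi\mapsto(\xi\cdot\theta)^j$ span all polynomials, and their uniform averages over the sphere are $EU_1^j$. Thus the empirical distribution of the $\xi_i$ converges weakly, in probability, to the uniform distribution on the sphere.

Sampling $k$ indices with or without replacement differs by at most $k^2/p$ in total variation. The sampled vectors therefore converge in law to independent uniform vectors, and their Gram matrix converges in law to $\mu_{k,3}$. Under the additional hypotheses, the sampled submatrix has law $\mu_k$ for every $p\ge k$. Hence $\mu_k=\mu_{k,3}$. ∎

## Appendix D. Proof of Proposition 3.2

Let $S$ be the support of $\mu$ within the positive definite correlation matrices. Put
$$Q_R(x)=x^TR^{-1}x,\qquad q(x)=\inf_{R\in S}Q_R(x),\qquad\Omega=\{x\ne0:f_\mu(x)<\infty\}.$$
The set $\Omega$ has full Lebesgue measure. The Cauchy–Schwarz inequality gives $x_i^2\le r_{ii}Q_R(x)$, so $q(x)\ge\|x\|_\infty^2$.

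For $x\in\Omega$,
$$f_\mu(tx)=\int e^{-(t^2-1)Q_R(x)/2}f(x\mid R)\,\mu(dR),$$
and $f(x\mid R)\,\mu(dR)$ is a finite measure with support $S$. Hence $-2t^{-2}\log f_\mu(tx)\to q(x)$ as $t\to\infty$. Since $f_\mu(tx)=h(tN(x))$, the ratio $q/N^2$ is a positive constant on $\Omega$. Thus $f_\mu$ is a function of $q$ on $\Omega$.

(a) If $\|v\|_\infty<1$, then $R=vv^T+\operatorname{diag}(1-v_i^2)$ is a positive definite correlation matrix with $Q_R(v)\le1$. When $\mu$ has full support, homogeneity now gives $q(x)=\|x\|_\infty^2$. So $\mu$ is cubical.

(b) Identify $S$ with a relatively closed subset of $(-1,1)$. If $S=(-1,1)$, then $\mu$ is uniform by (a) and Theorem 3.1. Otherwise some $a\in S$ is an endpoint of an open interval $I\subset(-1,1)$ disjoint from $S$.

For $x=t(1,r)$ with $t>0$ and $|r|<1$,
$$Q_\rho(x)=t^2\Bigl(1+\frac{(r-\rho)^2}{1-\rho^2}\Bigr).$$
Such points lie in $\Omega$, because $f(x\mid\rho)$ is bounded in $\rho$. The displayed expression decreases for $\rho<r$ and increases for $\rho>r$. For $r\in I$ close enough to $a$, its minimum over $S$ is therefore attained at $a$. So $f_\mu$ is a function of $Q_a$ on a nonempty open subset of $\{x_1>|x_2|\}$.

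On this set use the coordinates $u=(x_1+x_2)^2/2$ and $v=(x_1-x_2)^2/2$, in which
$$Q_\rho=\frac u{1+\rho}+\frac v{1-\rho}.$$
Take a line segment in these coordinates on which $Q_a$, and hence $f_\mu$, is constant. For each $\rho\ne a$, the function $Q_\rho$ is affine and nonconstant on the segment, so $f(x\mid\rho)$ is strictly convex there. The mixture can be constant on the segment only if $\mu(\{a\})=1$. ∎
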